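\documentclass[10pt]{article}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\A{\mathbf{A}} \def\D{\mathbf{D}} \def\G{\mathbf{G}} \def\Hm{\mathbf{H}}
\def\I{\mathbf{I}} \def\K{\mathbf{K}} \def\Lm{\mathbf{L}} \def\P{\mathbf{P}}
\def\Q{\mathbf{Q}} \def\R{\mathbf{R}} \def\T{\mathbf{T}} \def\W{\mathbf{W}}
\def\f{\boldsymbol{f}} \def\g{\boldsymbol{g}} \def\q{\boldsymbol{q}}
\def\u{\boldsymbol{u}} \def\x{\boldsymbol{x}} \def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}
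\title{On the Convergence Rate of Plug-and-Play Inpainting\\ with Kernel Denoisers and Random Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For inpainting with a fixed kernel denoiser, the plug-and-play (PnP) versions of ISTA and ADMM are known to be contractive. The contraction factors are very close to one, however, and it has not been known which property of the denoiser determines them. We answer this question for masks whose pixels are drawn independently, and for every denoiser with a nonnegative, positive semidefinite and irreducible kernel. No bound on the weights and no geometric assumption is needed. (i)~At a fixed sampling rate, we bound the distribution of the contraction factor, and the mean-square error after $k$ iterations, from both sides. The bounds are sums over disjoint sets of pixels, each weighted by its probability of being unobserved. (ii)~For arbitrary pixel-dependent rates, we give two-sided bounds for the contraction factor whose constants do not depend on the rates. In both cases the two sides differ by an arbitrarily small relative change of the sampling rate, and by constants that are independent of the denoiser and the image size. The lower bound on the error also has an additive term that is exponentially small in $k$. The main step is a Lifshitz-tail law for arbitrary finite connected weighted graphs.
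\end{abstract}

\section{Introduction}

In inpainting, an image with $n$ pixels has to be recovered from its values on a subset $\Omega$, called the mask. Plug-and-play (PnP) methods do this by alternating a data-fitting step with a denoiser \cite{sreehari}. For a kernel denoiser, such as nonlocal means \cite{buades} with weights taken from a fixed guide image, the iteration is affine. Its convergence was studied in \cite{gavaskar}. Athalye, Chaudhury and Kumar \cite{ACK} then proved that, for every nonempty mask, the update operator $\Q$ of PnP-ISTA satisfies $\|\Q\|_\D<1$ in a norm defined by the denoiser. They proved the same for PnP-ADMM with a nonsingular denoiser. Related stability results are now available for more general stochastic matrices \cite{banerjee} and for trainable denoisers \cite{trainable}.

One of the questions raised in \cite{ACK} is how to estimate the rate of convergence. The experiments there use random masks, and report contraction factors as large as $0.9999$. The best estimates that we know are those of Sinha et al.\ \cite{sinha}, which use the sampling rate and the spectral gap of the denoiser. A bound that uses only these quantities must also cover a mask that leaves half of the image blank. For a windowed denoiser on a square image, with at most half of the pixels observed, it therefore cannot certify a \emph{contraction gap} $1-\|\Q\|_\D$ of order larger than $1/n$.

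We determine the correct order for random masks. There is an evident cause of slow convergence: the denoiser may exchange very little between a set of pixels $B$ and the rest of the image, and the mask may miss $B$. If several such sets are disjoint, their chances of being missed can be added. Our results say that this elementary estimate is essentially the whole answer, for every kernel denoiser.

\begin{enumerate}[label=(\roman*)]
\item Let each pixel be observed independently with probability $p$. A weighted packing of such sets determines the expected number of slow modes (Theorem~\ref{thm:count}). It also determines the distribution of the contraction gap, and the mean-square error at every iteration $k$ (Theorem~\ref{thm:fixed}). The upper and lower bounds differ by a factor $1-\varepsilon$ in $p$, by constants that depend only on $p$, $\varepsilon$ and the algorithm parameter, and, for the error, by a term $e^{-2k}$ per pixel.

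\item At low sampling rates, a region can be slow although it contains many samples. Once each pixel is weighted by a capacity, the same law holds for the contraction gap under arbitrary pixel-dependent rates, with constants independent of the rates (Theorem~\ref{thm:general}).

\item As an example, take windowed nonlocal means on a square image, with the weights of adjacent pixels bounded below. The gap is typically of order $p/\log n$ for $n^{-1}\log n\ll p\leqslant 1/2$. For fixed $p$, the mean-square error per pixel is $e^{-\Theta(\sqrt k)}$ for $1\ll k\leqslant n^2$ (Corollary~\ref{cor:nlm}).
\end{enumerate}

The problem is a case of random walk among random traps. That trap-free regions create slow modes is an idea of Lifshitz \cite{lifshitz}, and the easy half of each theorem follows it. On lattices and in Euclidean space, the converse is due to Donsker and Varadhan \cite{DV}, Sznitman \cite{sznitman} and Antal \cite{antal}. They obtain sharp constants, which we do not, and for fixed $p$ the exponents in (iii) are theirs. The landscape law \cite{DFM} gives two-sided eigenvalue counts, and has been extended to graphs with regular volume growth and a Poincar\'e inequality \cite{SWZ}. These methods divide space into cells of controlled shape. An edge-preserving denoiser provides no such cells, since its weights range over many orders of magnitude. Closest in generality is the isoperimetric approach through wreath products \cite{erschler,SZ}. It bounds averaged survival probabilities by a single worst-case profile of the graph, which suits homogeneous graphs such as groups. To our knowledge, no two-sided law was known for arbitrary weighted graphs. Our main contribution is Lemma~\ref{lem:main}, which replaces the division into cells.

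Section~\ref{sec:background} reduces both algorithms to one self-adjoint operator. Section~\ref{sec:results} contains the results and Section~\ref{sec:examples} two examples. The proofs are collected in the Appendix.

\section{Background}
\label{sec:background}

Let $V=\{1,\dots,n\}$ be the set of pixels. The forward operator $\A$ is the diagonal matrix whose diagonal is the indicator of $\Omega\subseteq V$.

\begin{definition}
A kernel denoiser is a matrix $\W=\D^{-1}\K$, where $\K$ is symmetric, positive semidefinite, entrywise nonnegative and irreducible, and $\D$ is diagonal with entries $d_i=\sum_jK_{ij}>0$.
\end{definition}

This is the class used in \cite{ACK}. Irreducible symmetric denoisers are the case $\D=\I$. The linear parts of the PnP-ISTA update, with step size $\gamma\in(0,2)$, and of the PnP-ADMM update, with penalty $\rho>0$, are \cite{ACK}
\begin{equation*}
\P=\W(\I-\gamma\A),\qquad
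\R=\tfrac12\I+\tfrac12\big(2(\I+\rho\A)^{-1}-\I\big)(2\W-\I).
\end{equation*}
We treat them together. Throughout, the pair $(\Q,a)$ stands for either
\begin{equation*}
\big(\P,\ \gamma/2\big)\qquad\text{or}\qquad\big(\R,\ \rho/(1+\rho)\big),
\end{equation*}
so that $0<a<1$.

Norms, unit vectors, adjoints and singular values refer to $\langle\x,\y\rangle=\x^\top\D\y$. Thus $\|\Q\|$ is the contraction factor $\|\Q\|_\D$ of \cite{ACK}, and $\W$ is self-adjoint with spectrum in $[0,1]$. We write $\varrho$ for the spectral radius and put
\begin{equation*}
\mathrm{MSE}_k=\|\D^{1/2}\Q^k\D^{-1/2}\|_{\mathrm F}^2 .
\end{equation*}
This is the mean-square distance after $k$ iterations between two runs whose starting points differ by white noise, that is, by noise with covariance $\D^{-1}$.

Let $\lambda_1\leqslant\dots\leqslant\lambda_n$ be the eigenvalues of the self-adjoint operator $\Hm=\I-\W+a\A$. The quadratic forms of $\I-\W$ and $\Hm$ are
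\begin{equation*}
\cE(\x)=\frac12\sum_{i,j}K_{ij}(x_i-x_j)^2,\qquad
\cE_\Omega(\x)=\cE(\x)+a\sum_{i\in\Omega}d_ix_i^2 .
\end{equation*}

\begin{proposition}
\label{prop:compare}
Let $s_1\geqslant\dots\geqslant s_n$ be the singular values of $\Q$, and let $\mu_1,\dots,\mu_n$ be its eigenvalues in order of decreasing modulus. Put $b_1=(1-a)/3$ and $b_2=8/(1-a)^2$. Then $s_j^2\leqslant1-b_1\lambda_j$ and $|\mu_j|\geqslant1-b_2\lambda_j$ for all $j$. In particular,
\begin{equation}
\label{eq:gap}
\tfrac12b_1\lambda_1\leqslant1-\|\Q\|\leqslant1-\varrho(\Q)\leqslant b_2\lambda_1 .
\end{equation}
\end{proposition}

Since $\lambda_1>0$ whenever $\Omega\neq\emptyset$, this recovers \cite[Theorem~3]{ACK} without assuming that $\W$ is nonsingular. It also shows that the contraction gap has the same order as the asymptotic rate $1-\varrho(\Q)$.

\section{Results and Discussion}
\label{sec:results}

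From now on $\W$ is fixed, and each pixel $i$ belongs to $\Omega$ independently with probability $p_i$. The symbols $\Pb$ and $\Ex$ refer to this choice. In particular, the denoiser does not depend on the mask. This is the case when the guide comes from another modality or from a separate scan.

\subsection{Fixed Sampling Rate}

Here $p_i=p$ for all $i$.

\begin{definition}
For a nonempty $B\subseteq V$, let $\W_B$ be the principal submatrix of $\W$ on $B$. The leak of $B$ is
\begin{equation*}
\ell(B)=1-\varrho(\W_B)=\min\{\cE(\x):\ \|\x\|=1,\ \x\text{ vanishes outside }B\}.
\end{equation*}
With the maxima taken over families $\mathcal C$ of pairwise disjoint nonempty sets, put
\begin{equation*}
N_p(\theta)=\max_{\mathcal C}\sum_{B\in\mathcal C,\ \ell(B)\leqslant\theta}(1-p)^{|B|},
\qquad
Z_p(t)=\max_{\mathcal C}\sum_{B\in\mathcal C}(1-p)^{|B|}e^{-t\ell(B)} .
\end{equation*}
\end{definition}

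Thus $N_p(\theta)$ is the largest expected number of unobserved sets in a disjoint family of sets of leak at most $\theta$. Each unobserved set of this kind produces a slow mode. The converse is the difficulty. There can be exponentially many overlapping sets of small leak, so a union bound over them is of no use. Nevertheless, one disjoint family accounts for all of them.

\begin{theorem}
\label{thm:count}
Let $p,\varepsilon\in(0,1)$ and $p'=(1-\varepsilon)p$. There is a constant $C$, depending only on $p,\varepsilon,a$, such that for every kernel denoiser and every $\theta>0$,
\begin{equation*}
N_p(\theta/2)\leqslant\Ex\,\#\{j:\lambda_j\leqslant\theta\}\leqslant C\,N_{p'}(C\theta).
\end{equation*}
\end{theorem}

Every finite connected weighted graph is covered, because replacing $\K$ by $\K+\D$ makes the kernel positive semidefinite and only halves $\I-\W$. For the PnP iterations we obtain the following.

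\begin{theorem}
\label{thm:fixed}
Let $p,\varepsilon\in(0,1)$ and $p'=(1-\varepsilon)p$. There is a constant $C$, depending only on $p,\varepsilon,a$, such that for every kernel denoiser, every $\theta>0$ and every $k\geqslant1$,
\begin{gather}
1-e^{-N_p(\theta/C)}\leqslant\Pb\big(1-\varrho(\Q)\leqslant\theta\big)\leqslant\Pb\big(1-\|\Q\|\leqslant\theta\big)\leqslant C\,N_{p'}(C\theta),
\label{eq:law}\\[2pt]
Z_p(Ck)-ne^{-2k}\leqslant\Ex\,\mathrm{MSE}_k\leqslant C\,Z_{p'}(k/C).
\label{eq:curve}
\end{gather}
\end{theorem}

In both theorems $C$ is polynomial in $1/p$, $1/\varepsilon$, $1/a$ and $1/(1-a)$. One consequence is that only clusters of logarithmic size matter.

\begin{corollary}
\label{cor:local}
Let $n\geqslant2$ and $\Lambda=\min\{\ell(B):1\leqslant|B|\leqslant4p^{-1}\log n\}$. Then $1-\|\Q\|\geqslant\Lambda/C$ with probability at least $1-C/n$, where $C$ depends only on $p$ and $a$.
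\end{corollary}

Indeed, take $\varepsilon=1/2$ in \eqref{eq:law}. If $C\theta<\Lambda$, then $N_{p/2}(C\theta)$ is a sum of at most $n$ terms, each at most $n^{-2}$. The quantity $\Lambda$ is a form of the spectral profile \cite{GMT}, and it can be far larger than the spectral gap of $\W$.

\subsection{Arbitrary Sampling Rates}

Now let the $p_i\in[0,1]$ be arbitrary. When samples are sparse, we must measure how much a single sample can do. As in the theory of small obstacles \cite{RT}, the right measure is a capacity.

\begin{definition}
\label{def:hole}
For $\theta>0$, let $\G=((1+\theta)\D-\K)^{-1}$. The capacity of pixel $i$ at level $\theta$ is
\begin{equation*}
\kappa_i=\Big(\frac1{ad_i}+G_{ii}\Big)^{-1}.
\end{equation*}
A set $B\subseteq V$, possibly empty, is a $(\theta,\eta)$-hole if some unit vector $\x$ satisfies
\begin{equation}
\label{eq:hole}
\cE(\x)+\sum_{i\notin B}p_i\kappa_ix_i^2\leqslant\eta\theta .
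\end{equation}
Put $\pi_\sigma(B)=\prod_{i\in B}\big(1-(1-\sigma)p_i\big)$. Let $M_\sigma(\theta,\eta)$ be the maximum of $\sum_{B\in\mathcal C}\pi_\sigma(B)$ over families $\mathcal C$ of pairwise disjoint $(\theta,\eta)$-holes. If the empty set is such a hole, put $M_\sigma(\theta,\eta)=\infty$.
\end{definition}

In words, $B$ is a hole if the iteration is slow when $B$ is unobserved and every other pixel has its average effect. The probability that $B$ is unobserved is $\pi_0(B)$. Every set of leak at most $\eta\theta$ is a $(\theta,\eta)$-hole.

\begin{theorem}
\label{thm:general}
Let $0<\varepsilon<1/6$. There is a constant $C$, depending only on $\varepsilon$ and polynomial in $1/\varepsilon$, such that for every kernel denoiser, all $p_1,\dots,p_n\in[0,1]$ and every $\theta>0$,
\begin{align}
\Pb\big(1-\varrho(\Q)\leqslant b_2\theta\big)&\geqslant(1-6\varepsilon)\big(1-e^{-M_0(\theta,\varepsilon)}\big),
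\label{eq:lower}\\
\Pb\big(1-\|\Q\|\leqslant b_1\theta/C\big)&\leqslant C\,M_\varepsilon(\theta,\varepsilon).
\label{eq:upper}
\end{align}
\end{theorem}

\subsection{From a Slow Mode to a Hole}

All the upper bounds come from one statement.

\begin{lemma}
\label{lem:main}
Let $\theta>0$, let $\eta,\sigma\in(0,1)$, and put $c=(\eta\sigma^2/400)^4$. There are functions $Y_v(\Omega)\in[0,\infty]$, one for each $v\in V$, with $\Ex Y_v\leqslant2/c$ and the following property. Let $\Omega,U\subseteq V$, and suppose that $\cE_\Omega(\u)\leqslant c\theta$ for some unit vector $\u$ that vanishes on $U$. Then there is a $(\theta,\eta)$-hole $B$, possibly empty, such that $B\cap U=\emptyset$ and
\begin{equation*}
Y_v(\Omega)\geqslant1/\pi_\sigma(B)\qquad\text{for all }v\in B .
\end{equation*}
\end{lemma}

The lemma replaces a union bound over sets by one over pixels. The variable $Y_v$ is a likelihood ratio. It tests whether the mask avoids the trace of a random walk that starts at $v$ and moves according to $\W$. Given a slow mode, we can confine the walk to that mode at a small cost in entropy. The confined walk may, however, explore the mode too slowly to collect evidence. We prevent this by first concentrating the mode, using a weak attractive potential at one optimally chosen pixel. The optimality of this pixel bounds its effective resistance to every other pixel of the mode, and no geometry is needed.

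\begin{remark}
For PnP-ISTA the results extend to random subsampling of a blurred image, under a further assumption. Let $\D=\I$, and replace $\A$ by $\A\mathbf B$, where $\|\mathbf B\|\leqslant1$ and $\|\x-\mathbf B\x\|^2\leqslant\beta\,\cE(\x)$ for all $\x$. The form $\cE(\x)+a\|\A\mathbf B\x\|^2$ is then within a factor $2+2\beta$ of $\cE_\Omega(\x)$. For PnP-ISTA, the proof of Proposition~\ref{prop:compare} applies to this form. So the proposition holds with $b_1/(2+2\beta)$ and $(2+2\beta)b_2$, and Theorems~\ref{thm:fixed} and~\ref{thm:general} hold with constants that also depend on $\beta$.
\end{remark}

\section{Examples}
\label{sec:examples}

\paragraph{Nonlocal means.}
Let $V$ be a $\sqrt n\times\sqrt n$ grid. Assume that $K_{ii}=1$, that $K_{ij}=0$ when $i$ and $j$ are more than a distance $r_0$ apart, and that $K_{ij}\geqslant\alpha>0$ when they are adjacent. This holds for nonlocal means with a hat window \cite{sreehari} that contains the adjacent pixels, a fixed patch size and bandwidth, and any guide with values in $[0,1]$.

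\begin{corollary}
\label{cor:nlm}
Let $\W$ be a kernel denoiser satisfying these assumptions, and let $p_i=p$.
\begin{enumerate}[label=(\roman*)]
\item For $\delta\in(0,1)$ there is $C=C(r_0,\alpha,a,\delta)$ such that, if $n\geqslant C$ and $Cn^{-1}\log n\leqslant p\leqslant1/2$, then with probability at least $1-\delta$,
\begin{equation*}
\frac{p}{C\log n}\leqslant1-\|\Q\|\leqslant1-\varrho(\Q)\leqslant\frac{Cp}{\log n}.
\end{equation*}
\item For $p\in(0,1)$ there is $C=C(r_0,\alpha,a,p)$ such that, for $C\leqslant k\leqslant n^2$,
\begin{equation*}
e^{-C\sqrt k}\leqslant n^{-1}\,\Ex\,\mathrm{MSE}_k\leqslant e^{-\sqrt k/C}.
\end{equation*}
\end{enumerate}
\end{corollary}

So the number of iterations needed for a given mean-square error per pixel does not grow with the image. Yet no geometric rate holds uniformly in the image size.

\paragraph{Global averaging.}
This example shows that the two losses in \eqref{eq:law} are necessary. Let every entry of $\W$ be $1/n$. Then $\ell(B)=1-|B|/n$, and the constant vector gives $\lambda_1\leqslant|\Omega|/n$.

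First, $p'$ cannot be replaced by $p$. For $\theta=b_2/n$, the probabilities in \eqref{eq:law} are at least $\Pb(|\Omega|=1)=np(1-p)^{n-1}$. On the other hand, $N_p(C\theta)\leqslant(1-p)^{n-Cb_2}$ for large $n$, and the ratio is unbounded.

Second, $C$ must grow at least like $1/p$. The typical gap is $O(p)$, although $N_{p'}(1/3)\to0$ as $n\to\infty$. This is why Theorem~\ref{thm:general} uses holes in place of sets of small leak.

\section{Conclusion}

For a fixed kernel denoiser and independently sampled pixels, the speed of PnP inpainting is governed by a weighted packing of weakly connected sets of pixels. At a fixed sampling rate, the packing describes the whole error curve as well as the contraction factor. With capacities included, it describes the contraction factor at all sampling rates. The constants that the proofs give are explicit but very large, so the theorems identify orders of magnitude and are not numerical predictions. We have not treated blur with nonsymmetric denoisers, or denoisers that are computed from the observed pixels.

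\appendix
\section{Appendix}

\textbf{Notation}: $\x\f$ is the entrywise product, $\x_B$ is $\x$ with its entries outside $B$ set to zero, and $p(B)=\sum_{i\in B}p_i$. A quadratic form and its bilinear form have the same name. By Definition~\ref{def:hole} and the Cauchy--Schwarz inequality $x_i^2\leqslant G_{ii}\,\x^\top\G^{-1}\x$,
\begin{equation}
\label{eq:cap}
\kappa_i\leqslant ad_i,\qquad\kappa_ix_i^2\leqslant\cE(\x)+\theta\|\x\|^2 .
\end{equation}
Since $1-(1-\sigma/2)p_i\leqslant(1-(1-\sigma)p_i)(1-\sigma p_i/2)$, we also have
\begin{equation}
\label{eq:pi}
\pi_{\sigma/2}(B)\leqslant\pi_\sigma(B)\,e^{-\sigma p(B)/2},\qquad
p(B)\,\pi_{\sigma/2}(B)\leqslant\pi_\sigma(B)/\sigma .
\end{equation}

\subsection{Proof of Proposition \ref{prop:compare}}

\emph{Singular values.} Given $\u$, put $\y=\W\u$ and $\z=\u-\y$. Then $\langle\y,\z\rangle\geqslant0$ and $\cE(\u)=\langle\y,\z\rangle+\|\z\|^2$. From $\|\A\u\|^2\leqslant2\|\A\y\|^2+2\|\z\|^2$ we get
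$\cE_\Omega(\u)\leqslant3(\cE(\u)+a\|\A\y\|^2)$.
We have $\P^*\u=(\I-2a\A)\y$ for ISTA and $\R\u=(\I-a\A)\y+a\A\z$ for ADMM. Using convexity of the square in the second case,
\begin{align*}
\|\u\|^2-\|\P^*\u\|^2&\geqslant2\langle\y,\z\rangle+\|\z\|^2+4a(1-a)\|\A\y\|^2,\\
\|\u\|^2-\|\R\u\|^2&\geqslant2\langle\y,\z\rangle+(1-a)\|\z\|^2+a\|\A\y\|^2 .
\end{align*}
Both right-hand sides are at least $b_1\cE_\Omega(\u)$. The min--max principle gives $s_j^2\leqslant1-b_1\lambda_j$.

\emph{Eigenvalues.} For $0\leqslant g\leqslant2a/(1-a)$, let $\nu_j(g)$ be the $j$th largest eigenvalue of the self-adjoint operator $\W^{1/2}(\I-g\A)\W^{1/2}$. It has the same spectrum as $\W(\I-g\A)$. Since $\|\u-\W^{1/2}\u\|^2\leqslant\cE(\u)$, its quadratic form is at least $\|\u\|^2-(1+2g)\cE(\u)-2g\|\A\u\|^2$. Hence
\begin{equation*}
1\geqslant\nu_j(g)\geqslant m_j:=1-\frac{4\lambda_j}{1-a}\geqslant1-b_2\lambda_j .
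\end{equation*}
Taking $g=2a$ proves the claim for ISTA.

For ADMM, only indices with $b_2\lambda_j<1$ need a proof, and for these $m_j>(1+a)/2$. On $[(1+a)/2,1]$, the function $g(t)=a(2t-1)/(t-a)$ takes values in $[0,2a/(1-a)]$. By continuity, there is $t_j\in[m_j,1]$ with $\nu_j(g(t_j))=t_j$.

Suppose that $\W(\I-g(t)\A)\y=t\y$, and put $\u=t^{-1}(\I-g(t)\A)\y$. Then $\W\u=\y$. Moreover, $tu_i=y_i$ for $i\notin\Omega$, and $(t-a)u_i=(1-2a)y_i$ for $i\in\Omega$. These equations say that $\R\u=t\u$. The map $\y\mapsto\u$ is injective, and $\W^{1/2}$ maps the $t$-eigenspace of the self-adjoint operator injectively to such vectors $\y$. So $t_1,\dots,t_j$ are eigenvalues of $\R$, counted with multiplicity, and all are at least $m_j$. \qed

\subsection{Proof of Lemma \ref{lem:main}}

Capacities are taken at level $\theta$. For a nonnegative vector $\x$, write
\begin{equation*}
\cE^{\x}(\f)=\frac12\sum_{i,j}K_{ij}x_ix_j(f_i-f_j)^2,\qquad w_i=\kappa_ix_i^2 .
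\end{equation*}
The first step produces two vectors from a slow mode. The vector $\x$ will confine the walk, and $\y$ will verify \eqref{eq:hole}.

\begin{lemma}
\label{lem:anchor}
Let $0<\zeta\leqslant1/4$, and suppose that $\cE_\Omega(\u)\leqslant\zeta^4\theta$ for some unit vector $\u$ vanishing on $U$. Then there are unit vectors $\x\geqslant0$ and $\y$, a pixel $o$, a number $r\geqslant\max\{\zeta^4\theta,\cE_\Omega(\x)\}$, and numbers $\chi_i\geqslant0$, as follows. The support $\Sigma$ of $\x$ contains $o$ and misses $U$, and $\chi_i>0$ exactly on $\Sigma$. For all $i$ and $\f$,
\begin{enumerate}[label=(\alph*)]
\item $\chi_i\leqslant w_i\leqslant2\theta$;
\item $\chi_i(f_i-f_o)^2\leqslant\cE^{\x}(\f)$;
\item $\cE(\y)\leqslant4\zeta\theta$ and $\kappa_iy_i^2\leqslant8\zeta\theta\chi_i/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\x$ minimize
\begin{equation*}
\cE_\Omega(\x)-\zeta^3\max_i\kappa_ix_i^2
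\end{equation*}
among unit vectors vanishing on $U$. Taking absolute values does not increase this expression, so we may assume $\x\geqslant0$. The minimum value $z$ is at most $\zeta^4\theta$. Choose $o$ with $w_o=\max_iw_i$, and put $r=\zeta^4\theta+\zeta^3w_o\geqslant\cE_\Omega(\x)$. By \eqref{eq:cap}, $w_o\leqslant r+\theta$, and therefore $w_o\leqslant2\theta$.

Consider the form $\cF(\u)=\cE_\Omega(\u)-z\|\u\|^2-\zeta^3\kappa_ou_o^2$ on vectors vanishing on $U$. By minimality,
\begin{equation}
\label{eq:F}
\cF(\u)\geqslant\zeta^3\big(\max_i\kappa_iu_i^2-\kappa_ou_o^2\big)\geqslant0,\qquad\cF(\x)=0 .
\end{equation}
Hence $\cF(\x,\u)=0$ for all such $\u$. The off-diagonal coefficients of $\cF$ are $-K_{ij}$, so direct expansion gives $\cF(\x\f)-\cF(\x,\x\f^2)=\cE^{\x}(\f)$. We obtain the ground-state identity
\begin{equation}
\label{eq:GS}
\cE^{\x}(\f)=\cF(\x\f)=\cE_\Omega(\x\f)-z\|\x\f\|^2-\zeta^3w_of_o^2 .
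\end{equation}
Only the values of $\f$ on $\Sigma$ matter here, and we regard $\f$ as a function on $\Sigma$. For $i\in\Sigma\setminus\{o\}$, define the effective conductance
\begin{equation*}
c_i=\min\{\cE^{\x}(\f):f_o=0,\ f_i=1\}.
\end{equation*}
By \eqref{eq:F} and \eqref{eq:GS}, $c_i\geqslant\zeta^3w_i$. In particular, $\Sigma$ is connected. Put $\chi_i=\min\{c_i,w_i\}$ for these $i$, put $\chi_o=w_o$, and put $\chi_i=0$ outside $\Sigma$. Then (a) and (b) hold, and $\chi_i\geqslant\zeta^3w_i$ for all $i$. It remains to construct $\y$.

\medskip\noindent\textbf{Case $(w_o\leqslant\zeta\theta)$.}
Here $r\leqslant2\zeta^4\theta$, and we take $\y=\x$. Then $\cE(\y)\leqslant r\leqslant4\zeta\theta$ and $\kappa_iy_i^2\leqslant\chi_i/\zeta^3\leqslant2\zeta\theta\chi_i/r$.

\medskip\noindent\textbf{Case $(w_o>\zeta\theta)$.}
Here $r\leqslant2\zeta^3w_o$. Put $\tau=\zeta w_o\leqslant2\theta$ and $\cB(\f)=\cE^{\x}(\f)+\tau\|\x\f\|^2$. Let $\f$ minimize $\cB$ subject to $f_o=1$. Then $0\leqslant\f\leqslant1$, and comparison with the constant function gives $\cB(\f)\leqslant\tau$. By \eqref{eq:GS} and then \eqref{eq:cap},
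\begin{equation*}
\cE(\x\f)\leqslant\tau+r\leqslant2\zeta w_o,\qquad
\theta\|\x\f\|^2\geqslant w_o-\cE(\x\f)\geqslant w_o/2 .
\end{equation*}
So $\y=\x\f/\|\x\f\|$ satisfies $\cE(\y)\leqslant4\zeta\theta$. We claim that
\begin{equation}
\label{eq:prune}
w_if_i^2\leqslant(2\theta/\tau)\chi_i\qquad(i\in\Sigma).
\end{equation}
This is clear if $\chi_i=w_i$. Otherwise $i\neq o$ and $\chi_i=c_i$. Among functions equal to $0$ at $o$ and to $1$ at $i$, let $\g$ minimize $\cB$ and let $\boldsymbol\phi$ minimize $\cE^{\x}$. The maximum principle gives $0\leqslant\g\leqslant\boldsymbol\phi$. Since $g_o=0$, optimality of $\f$ gives $\cB(\f,\g)=0$. Optimality of $\g$ means that only the pixels $i$ and $o$ contribute to this pairing, so $\cB(\f,\g)=f_i\,\cB(\g)-\sum_jK_{oj}x_ox_jg_j$. Therefore
\begin{equation*}
f_i\,\cB(\g)=\sum_jK_{oj}x_ox_jg_j\leqslant\sum_jK_{oj}x_ox_j\phi_j=c_i .
\end{equation*}
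On the other hand, \eqref{eq:cap} and \eqref{eq:GS} give
\begin{equation*}
w_i\leqslant\cE(\x\g)+\theta\|\x\g\|^2\leqslant\cE^{\x}(\g)+2\theta\|\x\g\|^2\leqslant(2\theta/\tau)\,\cB(\g).
\end{equation*}
These two inequalities and $f_i^2\leqslant f_i$ prove \eqref{eq:prune}. Finally,
\begin{equation*}
r\,\kappa_iy_i^2\leqslant2\zeta^3w_o\cdot\frac{2\theta}{w_o}\cdot\frac{2\theta}{\zeta w_o}\,\chi_i
=\frac{8\zeta^2\theta^2}{w_o}\,\chi_i\leqslant8\zeta\theta\chi_i . \qedhere
\end{equation*}
\end{proof}

We next define the likelihood ratios. Consider the continuous-time walk that starts at $v$ and jumps from $i$ to $j\neq i$ at rate $W_{ij}$. For an integer $m\geqslant1$, stop it when its total time at $v$ reaches $md_v/\kappa_v$. This happens almost surely, by irreducibility. Let $L_i$ be the total time spent at $i$. Writing $\mathrm E_v$ for the mean over the walk, put
\begin{equation*}
Y_{v,m}(\Omega)=\mathrm E_v\left[\frac{\prod_{i\in\Omega}e^{-aL_i}}{\prod_{i\in V}\big(1-p_i+p_ie^{-aL_i}\big)}\right].
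\end{equation*}
The walk does not depend on $\Omega$, so $\Ex Y_{v,m}=1$ by Fubini's theorem. The following estimate uses the change of measure familiar from the Donsker--Varadhan lower bound.

\begin{lemma}
\label{lem:walk}
In the setting of Lemma~\ref{lem:anchor}, let $v\in\Sigma$, $m\geqslant1$ and $s=m/w_v$. Then
\begin{equation*}
\log Y_{v,m}(\Omega)\geqslant-sr-\sum_{i\in\Sigma}\log\Big(1-p_i+p_ie^{-s\min\{\chi_i,\chi_v\}/5}\Big).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\widetilde{\mathrm E}$ refer to the walk on $\Sigma$ with jump rates $W_{ij}x_j/x_i$, started at $v$ and stopped by the same rule. This walk is irreducible and reversible, with stationary law $(d_ix_i^2)_{i\in\Sigma}$. A stopped path begins and ends at $v$, so the factors $x_j/x_i$ cancel along it. Comparing holding rates, we see that on paths within $\Sigma$ the original law has density
\begin{equation*}
\exp\Big(-\sum_{i\in\Sigma}L_i\,\frac{(\x-\W\x)_i}{x_i}\Big)
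\end{equation*}
with respect to the new one.

The new path consists of time $L_v=s\,d_vx_v^2$ at $v$ and a Poisson number of independent excursions from $v$. Mean occupation times over a return cycle are proportional to the stationary law \cite[Chapter~2]{AF}. Hence $\widetilde{\mathrm E}L_i=s\,d_ix_i^2$. Discard the paths that leave $\Sigma$, change the measure, and apply Jensen's inequality twice. This gives
\begin{align}
\log Y_{v,m}&\geqslant-s\,\cE_\Omega(\x)-\sum_{i\in\Sigma}\widetilde{\mathrm E}\log\big(1-p_i+p_ie^{-aL_i}\big)\nonumber\\
&\geqslant-sr-\sum_{i\in\Sigma}\log\big(1-p_i+p_i\,\widetilde{\mathrm E}e^{-aL_i}\big).
\label{eq:jensen}
\end{align}

Fix $i\in\Sigma\setminus\{v\}$. Let $f_j$ be the mean of $e^{-aL}$, where $L$ is the time that the new walk, started at $j$, spends at $i$ before it reaches $v$. Then $f_v=1$, and first-step analysis gives
\begin{equation*}
\sum_lK_{jl}x_jx_l(f_j-f_l)+\mathbf 1_{\{j=i\}}\,ad_ix_i^2f_i=0\qquad(j\neq v).
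\end{equation*}
Multiplying by $f_j$ and summing yields $\sum_lK_{vl}x_vx_l(1-f_l)=\cE^{\x}(\f)+ad_ix_i^2f_i^2$. The numbers of excursions that begin with a jump to $l$ are independent Poisson variables with means $sK_{vl}x_vx_l$. Consequently,
\begin{equation}
\label{eq:laplace}
\widetilde{\mathrm E}e^{-aL_i}=\exp\big(-s\,[\cE^{\x}(\f)+ad_ix_i^2f_i^2]\big).
\end{equation}
This also holds for $i=v$, with $\f$ equal to $1$ everywhere.

Now $1\leqslant|f_v-f_o|+|f_o-f_i|+|f_i|$. By (b), and because $\chi_i\leqslant w_i\leqslant ad_ix_i^2$,
\begin{equation*}
\min\{\chi_i,\chi_v\}\leqslant\Big(2\sqrt{\cE^{\x}(\f)}+\sqrt{ad_ix_i^2f_i^2}\Big)^2\leqslant5\,[\cE^{\x}(\f)+ad_ix_i^2f_i^2].
\end{equation*}
Substituting this in \eqref{eq:laplace} and then in \eqref{eq:jensen} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Put $Y_v=\sum_{m\geqslant1}e^{-cm/2}Y_{v,m}$, so that $\Ex Y_v\leqslant2/c$. Given $\Omega$ and $U$ as in the statement, apply Lemma~\ref{lem:anchor} with $\zeta=\eta\sigma^2/400$, and put $\Gamma=25r/\sigma^2$. Any set $B$ with $\sum_{i\notin B}p_i\chi_i\leqslant\Gamma$ is a $(\theta,\eta)$-hole, since by (c),
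\begin{equation*}
\cE(\y)+\sum_{i\notin B}p_i\kappa_iy_i^2\leqslant4\zeta\theta+200\zeta\theta/\sigma^2\leqslant\eta\theta .
\end{equation*}
If $\sum_ip_i\chi_i\leqslant\Gamma$, take $B=\emptyset$. Otherwise choose $h>0$ with $\sum_ip_i\min\{\chi_i,h\}=\Gamma$, and take $B=\{i:\chi_i\geqslant h\}$. This is a hole contained in $\Sigma$. Put
\begin{equation*}
t_i=\min\{\chi_i/h,1\},\qquad F=\sum_ip_it_i=\Gamma/h .
\end{equation*}

Let $v\in B$, and choose $m=\lceil5w_v/(\sigma h)\rceil$. Since $w_v\geqslant h$, the number $s=m/w_v$ lies between $5/(\sigma h)$ and $6/(\sigma h)$. Using $w_v\leqslant2\theta$ and $c\theta\leqslant r$, we get
\begin{equation}
\label{eq:cost}
cm/2\leqslant c\theta s\leqslant sr\leqslant6\sigma F/25\leqslant\sigma F/4 .
\end{equation}
Also $s\min\{\chi_i,\chi_v\}/5\geqslant t_i/\sigma$. By concavity, $1-e^{-t_i/\sigma}\geqslant(1-e^{-1/\sigma})t_i\geqslant(1-\sigma/2)t_i$. Since $t_i=1$ on $B$, Lemma~\ref{lem:walk} and \eqref{eq:pi} give
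\begin{equation*}
\log Y_{v,m}\geqslant-sr-\log\pi_{\sigma/2}(B)+(1-\sigma/2)\sum_{i\notin B}p_it_i
\geqslant-sr-\log\pi_\sigma(B)+\sigma F/2 .
\end{equation*}
By \eqref{eq:cost}, the right-hand side is at least $cm/2-\log\pi_\sigma(B)$. Hence $Y_v\geqslant1/\pi_\sigma(B)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}

The next lemma shows that the effect of a sample is limited by its capacity. It is used again for Theorem~\ref{thm:general}.

\begin{lemma}
\label{lem:cap}
Take capacities at level $\theta$. If a unit vector $\x$ satisfies $\cE(\x)+\sum_{i\in\Omega}\kappa_ix_i^2\leqslant\theta/3$, then $\lambda_1\leqslant\theta$ for the mask $\Omega$.
\end{lemma}

\begin{proof}
We may assume $\x\geqslant0$. The matrices $\T=\G^{-1}$ and $\T+a\D\A$ are positive definite with nonpositive off-diagonal entries, so their inverses are entrywise nonnegative. Put
\begin{equation*}
\f=\D\x,\qquad\y=(\T+a\D\A)^{-1}\f,\qquad\q=a\D\A\y .
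\end{equation*}
These vectors are nonnegative, $\q$ vanishes outside $\Omega$, and $\G\f=\y+\G\q$. Hence $\q^\top\G\q\leqslant\q^\top\G\f$ and
\begin{equation*}
\sum_iq_i^2/\kappa_i=\q^\top\y+\sum_iG_{ii}q_i^2\leqslant\q^\top\y+\q^\top\G\q=\q^\top\G\f .
\end{equation*}
Apply the Cauchy--Schwarz inequality to $1=(\f-\q/2)^\top\x+\q^\top\x/2$. We obtain
\begin{align*}
1&\leqslant\Big(\x^\top\T\x+\sum_{i\in\Omega}\kappa_ix_i^2\Big)\Big((\f-\q/2)^\top\G(\f-\q/2)+\frac14\sum_iq_i^2/\kappa_i\Big)\\
&\leqslant\frac{4\theta}3\Big(\f^\top\G\f-\frac12\q^\top\G\f\Big)
=\frac{2\theta}3\big(\f^\top\G\f+\f^\top\y\big)
\leqslant\frac23\Big(1+\frac\theta{\theta+\lambda_1}\Big).
\end{align*}
This is equivalent to $\lambda_1\leqslant\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
\emph{Lower bound.} Take disjoint sets of leak at most $\theta/2$, and for each a unit vector attaining its leak. An edge meets at most two of the sets. So $\cE_\Omega(\x)\leqslant\theta\|\x\|^2$ on the span of the vectors belonging to unobserved sets. The min--max principle and expectation give the bound.

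\emph{Upper bound.} Let $c$ be the constant of Lemma~\ref{lem:main} for $\eta=p/3$ and $\sigma=\varepsilon/2$. It is enough to prove that, for all $\theta>0$,
\begin{equation}
\label{eq:count}
\Ex\,\#\{j:\lambda_j\leqslant ca\theta/4\}\leqslant\frac2{c\varepsilon p}\,N_{p'}(\theta).
\end{equation}
For $\theta>1$ this is trivial, because singletons give $N_{p'}(\theta)\geqslant\varepsilon n$. Let $\theta\leqslant1$, and take the $Y_v$ of Lemma~\ref{lem:main} at level $\theta'=a\theta/4$.

Every $(\theta',p/3)$-hole $B$ is nonempty and has leak at most $\theta$. To see this, divide \eqref{eq:hole} by $p$ and apply Lemma~\ref{lem:cap} to the mask $V\setminus B$. We get a unit vector $\u$ with $\cE(\u)+\|\u_{V\setminus B}\|^2\leqslant\theta'/a=\theta/4$. Then $\|\u_B\|^2\geqslant3/4$, and $\cE(\u_B)\leqslant2\cE(\u)+2\|\u_{V\setminus B}\|^2\leqslant\theta/2$.

Go through the sets of leak at most $\theta$ in order of nondecreasing size, and keep each one that is disjoint from those already kept. Call the resulting family $\mathcal C$. Put $\omega_v=\pi_{\varepsilon/2}(B)$ if $v\in B\in\mathcal C$, and $\omega_v=0$ for the other pixels. By construction, every set $B$ of leak at most $\theta$ contains a pixel $v$ with $\omega_v\geqslant\pi_{\varepsilon/2}(B)$.

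Now let $U=\{v:\omega_v>0,\ \omega_vY_v(\Omega)\geqslant1\}$. Suppose that $\cE_\Omega(\u)\leqslant c\theta'$ for a unit vector vanishing on $U$. Lemma~\ref{lem:main} gives a hole $B$ that misses $U$. By the preceding two paragraphs, some $v\in B$ has $\omega_vY_v\geqslant\pi_{\varepsilon/2}(B)Y_v\geqslant1$. Thus $v\in U$, a contradiction.

The vectors vanishing on $U$ form a subspace of codimension $|U|$. So at most $|U|$ eigenvalues of $\Hm$ are at most $c\theta'$. By Markov's inequality and \eqref{eq:pi},
\begin{equation*}
\Ex|U|\leqslant\frac2c\sum_{B\in\mathcal C}|B|\,\pi_{\varepsilon/2}(B)\leqslant\frac2{c\varepsilon p}\sum_{B\in\mathcal C}(1-p')^{|B|},
\end{equation*}
which proves \eqref{eq:count}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

If $B$ is unobserved, then $\lambda_1\leqslant\ell(B)$. Disjoint sets are unobserved independently, so $\Pb(\lambda_1\leqslant\theta)\geqslant1-e^{-N_p(\theta)}$. Also $\Pb(\lambda_1\leqslant\theta)$ is at most the expectation in Theorem~\ref{thm:count}. Together with \eqref{eq:gap}, these facts give \eqref{eq:law}.

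The inequalities of Weyl and Horn \cite[Section~3.3]{HJ} give $\sum_j|\mu_j|^{2k}\leqslant\mathrm{MSE}_k\leqslant\sum_js_j^{2k}$. By Proposition~\ref{prop:compare},
\begin{equation*}
\sum_j\varphi(\lambda_j)\leqslant\mathrm{MSE}_k\leqslant\sum_je^{-b_1k\lambda_j},
\qquad\varphi(\lambda)=\max\{1-b_2\lambda,0\}^{2k}.
\end{equation*}
The function $\varphi$ is convex and nonnegative. By Jensen's inequality, $\sum_j\varphi(\lambda_j)\geqslant\sum_l\varphi(\cE_\Omega(\u_l))$ for every orthonormal system $(\u_l)$. Apply this to the vectors attaining the leaks of the unobserved members of a disjoint family. Since $\varphi(\lambda)\geqslant e^{-4b_2k\lambda}-e^{-2k}$ for $\lambda\geqslant0$, and the family has at most $n$ members, we get $\Ex\,\mathrm{MSE}_k\geqslant Z_p(4b_2k)-ne^{-2k}$.

For the upper bound, put $t=b_1k$ and let $C_0$ be the constant of Theorem~\ref{thm:count}. Using $N_{p'}(\theta)\leqslant e^{s\theta}Z_{p'}(s)$ with $s=t/(2C_0)$,
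\begin{equation*}
\Ex\sum_je^{-t\lambda_j}\leqslant\sum_{l\geqslant1}e^{1-l}\,C_0\,N_{p'}(C_0l/t)
\leqslant C_0Z_{p'}(s)\sum_{l\geqslant1}e^{1-l/2}\leqslant5C_0Z_{p'}(s).
\end{equation*}
This proves \eqref{eq:curve}. \qed

\subsection{Proof of Theorem \ref{thm:general}}

\emph{Proof of \eqref{eq:lower}.} By \eqref{eq:gap}, it suffices to bound $\Pb(\lambda_1\leqslant\theta)$. If the empty set is a $(\theta,\varepsilon)$-hole, then Markov's inequality and Lemma~\ref{lem:cap} show that this probability is at least $1-3\varepsilon$.

Otherwise, take disjoint holes $B_j$ attaining $M_0=M_0(\theta,\varepsilon)$, with vectors $\x^{(j)}$ as in \eqref{eq:hole}. Let $J$ be uniformly distributed on the indices of the unobserved holes, and let $J=0$ if there are none. Then $\Pb(J\neq0)\geqslant1-e^{-M_0}$.

Fix $j\neq0$ and a pixel $i\notin B_j$. Changing whether $i\in\Omega$ does not affect $B_j$, and changes the number of unobserved holes by at most one. It therefore changes $\Pb(J=j\mid\Omega)$ by a factor of at most two. Hence $\Pb(i\in\Omega,\,J=j)\leqslant2p_i\,\Pb(J=j)$. So, given $J=j$, the mean of $\cE(\x^{(j)})+\sum_{i\in\Omega}\kappa_i(x_i^{(j)})^2$ is at most $2\varepsilon\theta$. Markov's inequality and Lemma~\ref{lem:cap} give $\Pb(\lambda_1\leqslant\theta,\,J=j)\geqslant(1-6\varepsilon)\Pb(J=j)$. Now sum over $j$.

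\emph{Proof of \eqref{eq:upper}.} We may assume that the empty set is not a $(\theta,\varepsilon)$-hole. Take $c$ and $Y_v$ from Lemma~\ref{lem:main} with $\eta=\varepsilon/3$ and $\sigma=\varepsilon/2$.

Let $B$ be a $(\theta,\eta)$-hole. Its vector has $\kappa_ix_i^2\leqslant2\theta$ by \eqref{eq:cap}. So every $B'\subseteq B$ with $p(B\setminus B')\leqslant\eta$ is a $(\theta,\varepsilon)$-hole. In particular, $p(B)>\eta$.

Start with $S=\emptyset$, an empty family $\mathcal C$, and $\omega_v=0$ for all $v$. Go through the $(\theta,\eta)$-holes $B$ in order of nonincreasing $\pi_\sigma(B)$. Whenever $p(B\cap S)\leqslant\eta$, add $B'=B\setminus S$ to $\mathcal C$, set $\omega_v=\pi_\sigma(B)$ on $B'$, and replace $S$ by $S\cup B$. The members of $\mathcal C$ are disjoint $(\theta,\varepsilon)$-holes. Since $\pi_\sigma(B)\leqslant\pi_\sigma(B')$, \eqref{eq:pi} gives
\begin{equation*}
\sum_vp_v\omega_v\leqslant\sum_{B'\in\mathcal C}p(B')\,\pi_{\varepsilon/2}(B')\leqslant M_\varepsilon(\theta,\varepsilon)/\varepsilon .
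\end{equation*}
Just after a hole $B$ has been examined, we have $p(B\cap S)>\eta$ and $\omega_v\geqslant\pi_\sigma(B)$ on $S$. Thus $\sum_{v\in B}p_v\omega_v\geqslant\eta\,\pi_\sigma(B)$ for every $(\theta,\eta)$-hole $B$.

If $\lambda_1\leqslant c\theta$, then Lemma~\ref{lem:main} with $U=\emptyset$ gives $\sum_vp_v\omega_vY_v\geqslant\eta$. By Markov's inequality,
\begin{equation*}
\Pb(\lambda_1\leqslant c\theta)\leqslant\frac6{c\varepsilon^2}\,M_\varepsilon(\theta,\varepsilon).
\end{equation*}
By \eqref{eq:gap}, this proves \eqref{eq:upper} with $C=6/(c\varepsilon^2)$. \qed

\subsection{Proof of Corollary \ref{cor:nlm}}

Implicit constants may depend on $r_0,\alpha,a$. Let $\Lm$ be the nearest-neighbor Laplacian of the grid. Positive semidefiniteness gives $K_{ij}\leqslant1$. Hence $d_i\asymp1$, and comparison along short paths gives $\cE(\x)\asymp\x^\top\Lm\x$. We use the standard estimate
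$(e^{-t\Lm})_{ii}\asymp(1+t)^{-1}+n^{-1}$ for the reflecting walk on a square. Three facts follow.

First, $G_{ii}\asymp\int_0^\infty e^{-\theta t}(e^{-t\Lm})_{ii}\,dt$. So $\kappa_i\asymp1/\log(1/\theta)$ for $1/n\leqslant\theta\leqslant1/2$. Second, a square $B$ has $\ell(B)\lesssim1/|B|$, as a tent function shows. Third,
\begin{equation}
\label{eq:FK}
\|\x\|=1\ \text{ and }\ \|\x_B\|^2\geqslant1/2\quad\Longrightarrow\quad|B|\gtrsim\big(\cE(\x)+1/n\big)^{-1}.
\end{equation}
Indeed, $\|\x-e^{-t\Lm}\x\|^2\lesssim t\,\cE(\x)$ and $\|e^{-t\Lm}\x\|_\infty^2\lesssim1/t+1/n$. So $1\lesssim t\,\cE(\x)+|B|(1/t+1/n)$, and we take $t$ to be a small multiple of $(\cE(\x)+1/n)^{-1}$.

(i) Apply Theorem~\ref{thm:general} with $\varepsilon=\delta/12$. First let $\theta=c_1p/\log n$, with $c_1$ small. The assumption on $p$ ensures that $\theta\geqslant1/n$, and then $p\kappa_i\geqslant\theta d_i$. The vector of any hole $B$ therefore has $\|\x_{V\setminus B}\|^2\leqslant\varepsilon$ and $\cE(\x)\leqslant\theta$. By \eqref{eq:FK}, $|B|\geqslant4p^{-1}\log n$ if $c_1$ is small enough. Hence $M_\varepsilon(\theta,\varepsilon)\leqslant1/n$.

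Next let $\theta=C_1p/\log n$, with $C_1$ large in terms of $\varepsilon$, and let $n$ be large. If $p\leqslant n^{-1/2}$, then $p\kappa_i\lesssim p/\log n$, and the constant vector shows that the empty set is a hole. If $p>n^{-1/2}$, take disjoint squares of side $\lfloor(\log n/(8p))^{1/2}\rfloor$. They have leak at most $\varepsilon\theta$, there are $\gtrsim\sqrt n/\log n$ of them, and each is unobserved with probability at least $n^{-1/4}$. In both cases $M_0(\theta,\varepsilon)\gtrsim n^{1/4}/\log n$. The two failure probabilities sum to at most $\delta$ for large $n$.

(ii) Constants may now also depend on $p$. By \eqref{eq:FK}, every nonempty $B$ satisfies $|B|\gtrsim n$ or $\ell(B)\gtrsim1/|B|$. Hence $|B|+k\ell(B)\gtrsim\sqrt k$ for $k\leqslant n^2$. The upper bound follows from \eqref{eq:curve} with $\varepsilon=1/2$, as a disjoint family has at most $n$ members. For the lower bound, use $\gtrsim n/\sqrt k$ disjoint squares of area $\asymp\sqrt k$, for which $|B|+k\ell(B)\lesssim\sqrt k$. The prefactors and the term $e^{-2k}$ are absorbed when $k$ is large. \qed

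\end{document}
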